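\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\step}[1]{\xrightarrow{#1}}
\newcommand{\block}[2]{\{\mathsf{let}\ #1;\ #2\}}
\newcommand{\ev}{\mathsf{ev}}
\newcommand{\tg}{\mathsf{tag}}
\newcommand{\any}{\mathsf{any}}
\newcommand{\up}{\mathsf{up}}
\newcommand{\down}{\mathsf{down}}
\newcommand{\All}{\mathit{All}}
\newcommand{\Tick}{\mathit{Tick}}
\newcommand{\then}{\mathrel{\triangleright}}
\newcommand{\monus}{\mathbin{\dot{-}}}
\newcommand{\code}[1]{\langle #1\rangle}
\newcommand{\dom}{\mathrm{dom}}
\newcommand{\Pref}{\mathrm{Pref}}

\title{Can RML express all context-free languages?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
RML is a specification language for runtime verification whose monitors execute a deterministic trace calculus. Ancona, Ferrando and Mascardi left open whether this calculus can express all context-free languages. We show that the answer depends on the shape of the events. Suppose that each event carries a letter and a second field holding a constant. Then every nonempty context-free language is the set of finite traces of a contractive term, which moreover stops at the first event that makes a violation certain. Suppose instead that events carry the letter alone, and that patterns can only test or bind it. Then some linear context-free language over two letters is the set of finite traces of no term, with or without variables. We also exhibit a fixed variable-free contractive term for which monitoring is PSPACE-complete.
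\end{abstract}

\section{Introduction}

In runtime verification (RV) \cite{LS09}, a monitor follows the events produced by a running system and reports whether they conform to a specification. Two basic questions about a specification language are which properties it can state and how much it costs to monitor them.

The Runtime Monitoring Language RML \cite{AFFM21} is compiled into a trace calculus with concatenation, union, intersection, shuffle, recursion and local variables. Its semantics \cite{AFM20} is deterministic: when both operands of a union, concatenation or shuffle could take the current event, the left one takes it, and the decision is final. This policy was adopted to avoid backtracking and exponentially large monitor states.

The policy also means that a grammar cannot simply be transcribed into RML, because the right production may become known only much later in the trace. Ancona, Ferrando and Mascardi \cite[Section~5]{AFM20} observe that RML covers the deterministic context-free languages and some languages that are not context-free, and leave open whether it covers all context-free languages. The automata-theoretic status of RML is still listed as open in \cite{DFB25}.

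This paper answers the question for the calculus of \cite{AFM20}, that is, for the core of RML without its layer of generic specifications. The calculus takes events and patterns as a parameter, so one has to say how a letter $a$ is presented to it. We consider two presentations: the \emph{plain} event $\{\mathtt{name}{:}\,a\}$, and the \emph{tagged} event $\{\mathtt{name}{:}\,a,\ \mathtt{tag}{:}\,\star\}$, where $\star$ is a fixed constant. In both cases a pattern either compares a field with a value or binds a variable to it. Constant fields are common in practice; an example in \cite{AFM20} is the field marking an event as a function return. The tag carries no information, and yet it decides the answer.

\begin{itemize}
\item Over tagged events, every nonempty context-free language $L$ is accepted by a contractive term that consumes exactly the prefixes of $L$ (Theorem~\ref{thm:yes}). The calculus is therefore strictly more expressive than context-free grammars.
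\item Over plain events, there is a linear context-free language over $\{0,1\}$ that no term accepts, contractive or not (Theorem~\ref{thm:no}). Hence the variable-free calculus is incomparable with context-free grammars, whatever the events look like.
\item There is a fixed variable-free contractive term for which it is PSPACE-complete to decide whether a given trace is accepted (Theorem~\ref{thm:pspace}). So determinism does not guarantee polynomial-time monitoring unless $\mathrm P=\mathrm{PSPACE}$.
\end{itemize}

The first two results differ because of a single rule: an intersection refuses an event if its operands bind a variable to different values. With a second field, a subterm can use this rule to ask whether a variable is bound without binding it. The time at which a variable becomes bound can then transmit a number, and such numbers suffice to parse in real time. With plain events the rule never applies, and we show that on a suitable language every term eventually loses information that it still needs.

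Sections~\ref{sec:back} and~\ref{sec:calc} fix notation and recall the calculus. Sections~\ref{sec:yes}, \ref{sec:no} and~\ref{sec:cost} prove the three theorems. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes.

\section{Technical background}\label{sec:back}

\paragraph{Words:} Throughout, $\Sigma$ is a finite alphabet, $\lambda$ is the empty word, and $\Pref(L)$ is the set of prefixes of words of $L$. For a finite or infinite word $w=w_1w_2\cdots$, the factor $w(s,e]$ consists of those letters $w_i$ of $w$ with $s<i\le e$. We write $r\monus d$ for $\max(r-d,0)$.

\paragraph{Grammars:} If $L$ is context-free, so are $\Pref(L)$ and $\{u\mid ua\in L\}$ for $a\in\Sigma$ \cite{HU79}. Moreover, $L\setminus\{\lambda\}$ has a grammar in Greibach 2-standard form, where each right-hand side is a letter followed by at most two nonterminals \cite{Gre65,HU79}. A grammar is \emph{linear} if each right-hand side has at most one nonterminal.

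\paragraph{Counter machines:} A counter machine is a deterministic finite program that increments, decrements and tests for zero finitely many natural numbers. A word $u$ over an alphabet of size $g-1$ is coded by the number $\code u<g^{|u|}$ that it denotes in base $g$, with digits $1,\dots,g-1$. Appending a symbol is thus an operation $r:=gr+d$.

Let a relation on words be decidable in deterministic linear space. Then a counter machine decides it from the codes in $2^{O(n)}$ instructions, where $n$ is the total length of the words. Indeed, the Turing machine takes $2^{O(n)}$ steps, and the usual coding of half-tapes by counters simulates each step in $2^{O(n)}$ instructions \cite{FMR68}.

\paragraph{Register automata:} We use the following real-time alternating machine as an intermediate model. A \emph{register automaton} has finitely many states, some of them accepting, and finitely many registers holding natural numbers. An \emph{update} $U$ simultaneously assigns to each register an expression $r\monus1$ or $mr+d$, where $r$ is any register and $m,d\in\mathbb N$ are constants. For each state $q$, letter $a$ and set $Z$ of registers, the automaton specifies a formula $\delta(q,a,Z)$, built with conjunction and negation from pairs $(q',U)$.

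A configuration $(q,\bar r)$ accepts $\lambda$ iff $q$ is accepting. It accepts $aw$ iff $\delta(q,a,Z)$ is true, where $Z$ is the set of registers that are zero in $\bar r$, and $(q',U)$ is true iff $(q',U(\bar r))$ accepts $w$. We describe disjunctions as guesses and conjunctions as parallel branches. Each branch has its own copy of the registers, and can run a counter machine at one instruction per letter.

\section{The RML trace calculus}\label{sec:calc}

The syntax and the transition system below are those of \cite[Section~3]{AFM20}.

\paragraph{Syntax.} Terms are possibly infinite trees with finitely many distinct subtrees, generated by
\[
t::=\epsilon\ \ \big|\ \ \theta\ \ \big|\ \ t\cdot t\ \ \big|\ \ t\wedge t\ \ \big|\ \ t\vee t\ \ \big|\ \ (t\mid t)\ \ \big|\ \ \block xt ,
\]
where $\theta$ is a pattern. Equivalently, terms are given by finite systems of equations. \emph{Nullable} terms are defined inductively: $\epsilon$ is nullable, a union is nullable if some operand is, and a concatenation, intersection, shuffle or block is nullable if all its operands are. Substitutions do not affect nullability. A term is \emph{contractive} if each of its cycles enters the right operand of a concatenation whose left operand is not nullable. The RML compiler requires contractivity.

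\paragraph{Semantics.} Two judgments are defined by simultaneous induction: the reduction $t\step a t';\sigma$, in which $t$ \emph{consumes} the event $a$ and produces the substitution $\sigma$, and the judgment that $t$ \emph{refuses} $a$.
\begin{enumerate}
\item The term $\epsilon$ refuses every event. A pattern $\theta$ reduces to $\epsilon$ with substitution $\mathit{match}(a,\theta)$ if this is defined, and refuses $a$ otherwise.
\item If $t_1\step a t_1';\sigma$, then $t_1\vee t_2$, $t_1\cdot t_2$ and $t_1\mid t_2$ reduce with $\sigma$ to $t_1'$, $t_1'\cdot t_2$ and $t_1'\mid t_2$, respectively.
\item If $t_1$ refuses $a$ and $t_2\step a t_2';\sigma$, these terms reduce with $\sigma$ to $t_2'$, $t_2'$ and $t_1\mid t_2'$, respectively. For concatenation, $t_1$ must also be nullable.
\item The three terms refuse $a$ if both operands do. Also, $t_1\cdot t_2$ refuses $a$ if $t_1$ refuses $a$ and is not nullable.
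\item The term $t_1\wedge t_2$ refuses $a$ if some operand does. Suppose that $t_i\step a t_i';\sigma_i$ for $i=1,2$. If $\sigma_1$ and $\sigma_2$ agree on their common domain, then $t_1\wedge t_2\step a t_1'\wedge t_2';\sigma_1\cup\sigma_2$. Otherwise $t_1\wedge t_2$ refuses $a$; we call this a \emph{conflict}.
\item The block $\block xt$ refuses $a$ if $t$ does. Suppose that $t\step a t';\sigma$. The block reduces to $t'$ with $x$ replaced by $\sigma(x)$ if $x\in\dom\,\sigma$, and to $\block x{t'}$ otherwise. It produces $\sigma$ with $x$ removed.
\end{enumerate}
By induction on derivations, a term has at most one reduction on a given event, and has none if it refuses that event. In a reduction $t\step a t';\sigma$, the variables of $\dom\,\sigma$ and the free variables of $t'$ are free in $t$.

A closed term $T$ \emph{consumes} a word $w$ if it has a sequence of reductions labelled by $w$. The last term of the sequence is its \emph{residual}, and $T$ \emph{accepts} $w$ if the residual is nullable. The set $L(T)$ of accepted words is the set of finite event traces in the semantics of \cite{AFM20}. We only need closed specifications, since enclosing a term in blocks for its free variables does not change its event traces.

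\paragraph{Events.} We identify a plain or tagged event with its letter. The argument of a pattern is a variable or a literal. Over \emph{plain events} the only event type is $\ev$. The pattern $\ev(x)$ matches $a$ with substitution $\{x\mapsto a\}$. For a literal $l$, the pattern $\ev(l)$ matches $a$, with the empty substitution, iff $l=a$.

Over \emph{tagged events} there is also the event type $\tg$, which treats the constant $\star\notin\Sigma$ in the same way. Thus $\tg(x)$ matches every event with $\{x\mapsto\star\}$, and $\any=\tg(\star)$ matches every event with the empty substitution. Inside terms, a letter $a$ abbreviates $\ev(a)$.

\paragraph{Notation.} We write
\[
[\,g_1\then t_1,\ \dots,\ g_k\then t_k\,]\quad\text{for}\quad (g_1\cdot t_1)\vee\dots\vee(g_k\cdot t_k)\vee\epsilon .
\]
The \emph{guards} $g_i$ will be finite, non-nullable terms whose only reducts are intersections of copies of $\epsilon$. Such a reduct followed by $t_i$ has the same nullability, reductions and refusals as $t_i$, and we identify the two. The displayed term is then nullable, moves to $t_i$ for the first guard $g_i$ that consumes the event, and refuses the event if all guards do. Equations are contractive if each of their cycles passes through a $\then$, as will be the case in all our constructions.

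For example, let $A=[a\then A\cdot b]$, $C=[b\then C\cdot c]$, $A'=[a\then A']$ and $C'=[c\then C']$. Then
\begin{equation}\label{eq:abc}
L\big((A\cdot C')\wedge(A'\cdot C)\big)=\{a^nb^nc^n\mid n\ge0\}.
\end{equation}

We also write equations whose parameters stand for variables or for $\star$. These abbreviate ordinary finite systems. Take a large enough finite set of variables and one equation for each tuple of arguments. In each right-hand side, choose the declared variables distinct from each other and from the arguments.

\section{Expressing context-free languages over tagged events}\label{sec:yes}

We first recognize context-free languages with register automata. We then simulate a register automaton by a term, up to a deadline fixed in advance. Finally we run simulations for all deadlines at once.

\subsection{Parsing in real time}

Fix a grammar in Greibach 2-standard form, and code words over its letters and nonterminals in a base $g$. An \emph{item} $(\alpha,v,s,e)$ consists of a word $\alpha$ of nonterminals, a word $v\in\Sigma^*$ and two numbers. It \emph{holds} on $w$ if
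\[
\alpha\Rightarrow^* v\cdot w(s,e].
\]
Here $w$ is the input still to come, and $v$ is a buffer of letters that have been read but not yet parsed.

The idea is to keep $\alpha$ and $v$ logarithmically short. Their codes are then a small power of $|w|$, so a slow counter machine has time to check a guessed piece of derivation before the input ends.

\begin{lemma}\label{lem:parse}
There are an integer $B\ge4$ and a register automaton with a state $q_0$ such that the following holds. Start the automaton in $q_0$ with $\code\alpha,\code v,s,e$ in four designated registers and zero in the others. Let $w$ have length $D$, and let $\ell(D)$ be the number of digits of $D$ in base $B$.
\begin{enumerate}
\item[(a)] If the automaton accepts $w$, then the item $(\alpha,v,s,e)$ holds on $w$.
\item[(b)] If the item holds on $w$, $D\ge B$, $s\le e\le D$ and $|\alpha|+|v|\le3\ell(D)$, then the automaton accepts $w$.
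\end{enumerate}
\end{lemma}

\begin{proof}
One can decide in linear space whether a leftmost derivation leads from $\alpha$ to $v\alpha_1\alpha_2$, where $\alpha_1,\alpha_2$ are words of nonterminals, by trying all sequences of $|v|$ productions. Fix a counter machine $V$ for this relation, and an integer $c\ge1$ such that $V$ needs at most $c^{\ell}$ instructions on words of total length at most $8\ell$, for all $\ell\ge1$. Then set $B=\max(4c^2,g^6)$.

We name registers after their contents. In state $q_0$ the automaton guesses one of two procedures. Both decrement $s$ and $e$ at each letter, so the current letter belongs to the factor $w(s,e]$ exactly when register $s$ is zero and register $e$ is not.

\emph{Short procedure.} Guess $\alpha$ and $v$, with $|\alpha|+|v|\le6$, in the finite control. One branch checks the guess by counting down the two registers, and enters an accepting sink if it is right. This takes at most $g^6$ letters. A second branch runs on $w(s,e]$ a finite automaton for the finite set $\{u\in\Sigma^*\mid |u|<B^2,\ \alpha\Rightarrow^*vu\}$.

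\emph{Long procedure.} Read a guessed positive number of letters. At each of them:
\begin{itemize}
\item append the letter to $v$ if it belongs to $w(s,e]$;
\item append at most two guessed nonterminals to each of two registers $\alpha_1,\alpha_2$;
\item perform $k:=Bk+d$ on a further register, for a guessed digit $0\le d<B$.
\end{itemize}
Let $v',s',e'$ be the resulting contents of $v,s,e$. Let $w'$ be the rest of the input and $D'=|w'|$. With the last of these letters, split into four branches.
\begin{enumerate}
\item Run $V$ on $(\alpha,v',\alpha_1,\alpha_2)$, and enter an accepting sink if it accepts.
\item Count down $s',k,e'$. Reject if, before some letter, $k$ is zero and $s'$ is not, or $e'$ is zero and $k$ is not; accept otherwise. This branch accepts iff $\min(s',D')\le\min(k,D')\le\min(e',D')$.
\item Return to $q_0$ with the item $(\alpha_1,\lambda,s',k)$, clearing the other registers.
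\item Do the same with the item $(\alpha_2,\lambda,k,e')$.
\end{enumerate}
The state $q_0$ and the states of the long procedure before the split are not accepting.

We prove (a) by induction on $D$. For the short procedure it is immediate. For the long one, branch~2 gives $w'(s',e']=w'(s',k]\cdot w'(k,e']$. Branch~1 and the induction hypothesis for branches~3 and~4 then give
\[
\alpha\Rightarrow^*v'\alpha_1\alpha_2\Rightarrow^*v'\cdot w'(s',e']=v\cdot w(s,e].
\]

We prove (b) by induction on $D$ as well. Let $\ell=\ell(D)\ge2$. If $\ell=2$, then $g^6\le D<B^2$ and the short procedure succeeds. If $\ell\ge3$, use the long procedure for exactly $\ell$ letters. A leftmost derivation witnessing the item reaches, after $|v'|$ steps, a word $v'\beta$ with $\beta\Rightarrow^*w'(s',e']$. Each step increases the number of nonterminals by at most one, so
\[
|\beta|\le|\alpha|+|v'|\le|\alpha|+|v|+\ell\le4\ell .
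\]
Split $\beta=\alpha_1\alpha_2$ with $|\alpha_i|\le2\ell$, and choose $k\in[s',e']$ so that both new items hold on $w'$. These values can be guessed within $\ell$ letters, since $k\le D<B^\ell$.

As $B\ge4$ and $\ell\ge3$, we have $B^{\ell-1}\ge2\ell$. Therefore
\[
D'=D-\ell\ \ge\ B^{\ell-1}/2\ \ge\ \max(B^{\ell-2},c^\ell).
\]
The input of $V$ has total length at most $8\ell$, so branch~1 accepts in time. Branch~2 accepts by the choice of $k$. Finally $D'\ge B$, $e'\le D'$ and $|\alpha_i|\le2\ell\le3(\ell-1)\le3\ell(D')$, so branches~3 and~4 accept by induction.
\end{proof}

\subsection{Signals and timers}

Consider the terms
\begin{align*}
\up(x)&=(\ev(x)\vee\any)\wedge\tg(x),\\
\down(x)&=\block y{\big((\up(x)\wedge\ev(y))\vee\any\big)\wedge\tg(y)}.
\end{align*}

\begin{lemma}\label{lem:test}
If $x$ is a variable, then $\up(x)$ refuses every event, and $\down(x)$ consumes every event with the empty substitution. For $\up(\star)$ and $\down(\star)$ the roles are exchanged.
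\end{lemma}

\begin{proof}
In $\up(x)$ the left operand binds $x$ to the letter and the right operand binds it to $\star$, which is a conflict. In $\up(\star)$ the pattern $\ev(\star)$ refuses, and the other two patterns match without binding anything.

Consequently, in $\down(x)$ the union selects $\any$, the pattern $\tg(y)$ binds $y$, and the block removes this binding. In $\down(\star)$ the union selects its left operand, which binds $y$ to the letter and so conflicts with $\tg(y)$.
\end{proof}

These tests, and their intersections with each other and with patterns, can serve as guards. A \emph{signal} is a variable $x$ that is used only in these tests and in the guard $\tg(x)$, which \emph{fires} it. Signals are only ever bound to $\star$, so firing them causes no conflict. Number the steps of a run by the positions of their events. A signal fired at step $j$ is replaced by $\star$ throughout its block, and we say that it is \emph{up} from step $j+1$ on.

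A signal \emph{represents $r$ at step $j$} if, among the steps $i\ge j$, it is up exactly at those with $i\ge j+r$. The literal $\star$ represents $0$. If a tuple $\bar x$ represents the registers, the guard
\[
\mathit{test}_Z(\bar x)=\bigwedge_{i\in Z}\up(x_i)\wedge\bigwedge_{i\notin Z}\down(x_i)
\]
consumes the event iff $Z$ is the set of registers that are zero.

To perform updates, define the following terms, where $m\ge1$ and $\Tick^0=\epsilon$:
\begin{align*}
\All&=[\any\then\All], & \Tick&=[\any\then\epsilon],\\
\mathit{Fire}(y)&=[\tg(y)\then\All], & \mathit{Count}_m(x)&=[\down(x)\then\mathit{Count}_m(x)\cdot\Tick^{m-1}].
\end{align*}
A \emph{timer} is a term of one of the forms
\[
\Tick^{d-1}\cdot\mathit{Fire}(y)\quad(d\ge1),\qquad
\mathit{Count}_m(x)\cdot\Tick^{m+d-1}\cdot\mathit{Fire}(y)\quad(d\ge0).
\]
A timer and all its residuals are nullable and consume every event, whatever happens to $x$.

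\begin{lemma}\label{lem:timer}
Let a timer run from step $j+1$ on, and let nothing else fire $y$. For the first form, $y$ represents $d$ at step $j+1$. For the second form, if $x$ represents $r\ge1$ at step $j$, then $y$ represents $mr+d$ at step $j+1$.
\end{lemma}

\begin{proof}
The first timer fires at step $j+d$. In the second, $\mathit{Count}_m(x)$ finds $x$ down at the $r-1$ steps $j+1,\dots,j+r-1$, and each time it adds $m-1$ ticks. From step $j+r$ on, its innermost copy refuses every event and is nullable, so the ticks are consumed one after another. The timer therefore fires at step
\[
j+m(r-1)+(m+d-1)+1=j+mr+d.\qedhere
\]
\end{proof}

Let $U$ be an update and $Z$ a set of registers. From $\bar x$ we form a new tuple $\bar x'$, according to the expression that $U$ assigns to each register.
\begin{itemize}
\item For $r_i\monus1$, use $x_i$ again.
\item For $mr_i+d$ with $m=0$ or $i\in Z$, use $\star$ if $d=0$. Otherwise use a new signal with a timer of the first form.
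\item For any other $mr_i+d$, use a new signal with a timer of the second form that reads $x_i$.
\end{itemize}
Let $\mathit{Set}_{U,Z}(t)$ be the intersection of $t$ with these timers, enclosed in blocks declaring the new signals; the term $t$ may mention $\bar x'$. Suppose that $\bar x$ represents $\bar r$ at step $j$, that $Z$ is the set of zero registers of $\bar r$, and that $\mathit{Set}_{U,Z}(t)$ runs from step $j+1$ on. By Lemma~\ref{lem:timer}, $\bar x'$ then represents $U(\bar r)$ at step $j+1$.

\subsection{Simulating alternation}

Let $z$ be a signal, the \emph{deadline}. The simulation consumes all events until $z$ is up, and then gives its verdict by continuing or by refusing. Intersection computes the conjunction of such verdicts. Negation uses one more conflict:
\begin{align*}
\mathit{Wait}(\theta)&=[\,\down(z)\then\mathit{Wait}(\theta),\ \ \up(z)\wedge\theta\then\All\,],\\
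\mathit{Not}(t)&=\block y{\big((t\wedge\mathit{Wait}(\tg(y)))\mid\All\big)\wedge\mathit{Wait}(\ev(y))}.
\end{align*}
For each state $q$ of a register automaton, let $X_q(\bar x,z)$ be the term $[\cdots]$ with an alternative
\[
a\wedge\down(z)\wedge\mathit{test}_Z(\bar x)\ \then\ \Phi_Z(\delta(q,a,Z))
\]
for all $a$ and $Z$, and with the further alternative $\up(z)\then\All$ if $q$ is accepting. Formulas are translated by
\begin{gather*}
\Phi_Z(q',U)=\mathit{Set}_{U,Z}(X_{q'}(\bar x',z)),\\
\Phi_Z(\varphi\wedge\psi)=\Phi_Z(\varphi)\wedge\Phi_Z(\psi),\qquad
\Phi_Z(\neg\varphi)=\mathit{Not}(\Phi_Z(\varphi)).
\end{gather*}

Consider a nullable term whose free variables are signals. Call it \emph{green} if it consumes every sequence of events and stays nullable, and \emph{red} if it refuses every event. In both cases this must hold no matter which of its free signals go up, and when.

\begin{lemma}\label{lem:sim}
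Let $X_q(\bar x,z)$ run from step $j$ on. Suppose that $\bar x$ represents $\bar r$ and $z$ represents $D$ at step $j$, as far as the steps up to $j+D$ are concerned. Let $w$ consist of the events of steps $j,\dots,j+D-1$. Then the term consumes $w$ and stays nullable. At step $j+D$ its residual is green if $(q,\bar r)$ accepts $w$, and red otherwise.
\end{lemma}

\begin{proof}
While $z$ is down, exactly one guard of each active copy of an $X_{q'}$ applies, and timers and copies of $\mathit{Wait}$ consume every event. They bind nothing but signals. Hence every event before the deadline is consumed by all of them, and each shuffle gives it to its left operand. In particular all timers run without interruption. All these components stay nullable.

For the colour we use induction on $D$. If $D=0$, then $z$ is up, so $X_q$ is green if $q$ is accepting and red otherwise. If $w=aw'$, the first step leads to $\Phi_Z(\delta(q,a,Z))$, where $Z$ is the set of zero registers. We show by induction on $\varphi$ that at step $j+D$ the residual of $\Phi_Z(\varphi)$ is green if $\varphi$ is true on $w'$, and red otherwise.

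For a pair $(q',U)$, the tuple $\bar x'$ represents $U(\bar r)$ and $z$ represents $D-1$ at step $j+1$. So the outer induction hypothesis applies to $X_{q'}(\bar x',z)$. Intersecting with timers and declaring signals do not change its colour.

For a conjunction, an intersection of green terms is green, and an intersection of a red term with a nullable term is red.

For a negation, the residual at the deadline is $\mathit{Not}(t)$, where $z$ is up and $t$ is the residual for the negated formula. If $t$ is green, the left operand of the shuffle can consume any event, binding $y$ to $\star$. This conflicts with $\mathit{Wait}(\ev(y))$, so $\mathit{Not}(t)$ is red. If $t$ is red, the shuffle gives this and all later events to $\All$. No conflict arises and $\mathit{Wait}(\ev(y))$ becomes $\All$, so $\mathit{Not}(t)$ is green.
\end{proof}

\subsection{Main Theorem}

One simulation judges one prefix of the trace. The last lemma provides a simulation for every prefix.

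\begin{lemma}\label{lem:trigger}
Let $M\subseteq\Sigma^*$ be context-free, and let $W$ be a nullable, variable-free, contractive term. There is a closed contractive term $\mathit{Unless}(M,W)$ over tagged events with the following property. It consumes (accepts) a word $w$ iff $W$ consumes (accepts) $u'$ for every factorization $w=uu'$ with $u\notin M$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:parse} to a grammar for $M\setminus\{\lambda\}$ with start symbol $S$. For $a\in\Sigma$, a set $Z$ of registers and $0\le d\le B^2$, let $U(a,Z,d)$ be the following update. It sets $\alpha$ to $S$ and appends $a$ to $v$. It sets $e$ to $B+d$ if $e\in Z$, and to $Be+d$ otherwise. It clears the other registers. Let $\mathit{Launch}(\bar x)$ be the term $[\cdots]$ with an alternative
\[
a\wedge\mathit{test}_Z(\bar x)\ \then\ \bigwedge_{d=0}^{B^2}\mathit{Set}_{U(a,Z,d),Z}\Big(\mathit{Launch}(\bar x')\wedge\big(X_{q_0}(\bar x',x'_e)\mid W\big)\Big)
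\]
for all $a$ and $Z$. The signal $x'_e$ for register $e$ also serves as the deadline.

Run $\mathit{Launch}(\star,\dots,\star)$. The copies of $\mathit{Launch}$ and their timers lie below intersections and blocks only, so they take part in every step. The $m$-th event creates simulations for the items $(S,v,0,D)$, where $v$ consists of the first $m$ letters. By induction on $m$, the values $D$ that occur form an interval of integers that starts at $B^m$ and contains $B^{m+1}$.

For each such $D$ we have $D\ge B$ and $1+m\le\ell(D)$. By Lemmas~\ref{lem:parse} and~\ref{lem:sim}, the simulation consumes the next $D$ events. It then turns green if the prefix of length $m+D$ is in $M$, and red otherwise. In the first case its copy of $W$ never receives an event, and stays nullable. In the second case its copy of $W$ receives all events after that prefix. The intervals $[m+B^m,\ m+B^{m+1}]$, for $m\ge1$, cover all lengths greater than $B$.

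Shorter prefixes are handled by a finite table. For $|u|=B+1$ let $J_u=\All$. For $|u|\le B$ let $J_u$ be $[a\then J_{ua}]_{a\in\Sigma}$, intersected with $W$ if $u\notin M$. The required term is $J_\lambda\wedge\mathit{Launch}(\star,\dots,\star)$.
\end{proof}

\begin{theorem}\label{thm:yes}
For every nonempty context-free language $L\subseteq\Sigma^*$ there is a closed contractive term over tagged events that accepts exactly $L$ and consumes exactly $\Pref(L)$.
\end{theorem}

\begin{proof}
For $a\in\Sigma$, the languages $M_a=\{u\mid ua\in L\}$ and $M'_a=\{u\mid ua\in\Pref(L)\}$ are context-free. Let
\[
W_a=[\,a\then\any\cdot\All,\ \ \any\then\All\,],\qquad W'_a=[\,a'\then\All\,]_{a'\ne a}.
\]
The term $W_a$ consumes all words, and accepts all except the one-letter word $a$. So $\mathit{Unless}(M_a,W_a)$ consumes all words, and accepts all except those that end in $a$ and are not in $L$.

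The term $W'_a$ consumes and accepts exactly the words that do not begin with $a$. So $\mathit{Unless}(M'_a,W'_a)$ consumes and accepts exactly the words with no prefix $ua\notin\Pref(L)$.

Take the intersection of these terms over all $a\in\Sigma$. If $\lambda\notin L$, intersect also with $\any\cdot\All$.
\end{proof}

The empty language is accepted by $\epsilon\wedge\any$. Together with \eqref{eq:abc}, this shows that over tagged events the calculus is strictly more expressive than context-free grammars.

\section{A context-free language beyond plain events}\label{sec:no}

In this section events are plain and $\Sigma=\{0,1\}$. Terms may contain variables and need not be contractive.

\subsection{The language}

For a nonempty word $p=p_1\cdots p_n$, define its \emph{query}
\[
Q(p)=11\ (0p_n0)\cdots(0p_10)\ 11 .
\]
Let $K=\{p\,u\,Q(p)\mid p\in\Sigma^+,\ u\in\Sigma^*\}$ be the set of words that end with the query of one of their prefixes.

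\begin{lemma}\label{lem:K}
\begin{enumerate}
\item[(a)] If $w\in K$, then $w0\notin K$ and $w1\notin K$.
\item[(b)] If $|p|=|p'|\ge1$ and $p'uQ(p)\in K$, then $p'=p$.
\item[(c)] The language $\Sigma^*\setminus K$ is linear.
\end{enumerate}
\end{lemma}

\begin{proof}
Words of $K$ end in $011$, which gives (a). A concatenation of blocks $0a0$ contains no $11$, so a word ends with at most one query. This gives (b).

For (c), the words that end with no query form a regular set. The other words outside $K$ are the words $uQ(p)$ such that $p$ and $u$ differ at some position, or $|p|>|u|$. They are generated by the following linear grammar, where $a,a'$ range over $\Sigma$ and $\bar a=1-a$:
\begin{align*}
S&\to A11, & A&\to aA0a'0\ \mid\ aA_10\bar a0\ \mid\ 11A_2,\\
A_1&\to aA_1\ \mid\ A_10a0\ \mid\ 11, & A_2&\to0a0\ \mid\ A_20a0.\qedhere
\end{align*}
\end{proof}

\subsection{What a subterm can remember}

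Over plain events, a reduction on $a$ binds variables only to $a$. Conflicts therefore never occur. The next lemma depends on this; by Lemma~\ref{lem:test} it is false over tagged events.

\begin{lemma}\label{lem:inst}
Let $\rho$ be a substitution.
\begin{enumerate}
\item[(a)] If $t$ refuses $a$, so does $\rho t$.
\item[(b)] If $t\step a t';\sigma$ and $\rho$ agrees with $\sigma$ on their common domain, then $\rho t\step a\rho t';\sigma'$, where $\sigma'$ is $\sigma$ with $\dom\,\rho$ removed.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), a derivation of a refusal uses only refusals and conditions on nullability, since there are no conflicts. The patterns at its leaves have literal arguments. So the same derivation works for $\rho t$.

For (b), use induction on the derivation. The only pattern changed by $\rho$ is $\ev(x)$ with $x\in\dom\,\rho$. In that case $\rho(x)=\sigma(x)=a$, and $\ev(a)$ matches with the empty substitution. For the binary operators, apply the induction hypothesis to the premises that are reductions, and (a) to those that are refusals. For $\block xt$, apply the induction hypothesis to the body, with $x$ removed from $\rho$. The body binds $x$ after this substitution iff it did before, and to the same value, so the same rule applies.
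\end{proof}

Fix a closed term $T$. Let $\mathcal B$ be the finite set of terms obtained from subterms of $T$ by replacing some free variables with letters. A term has \emph{age} $m$ if it is reached from a member of $\mathcal B$ by $m$ reductions, all with the empty substitution. Let $\mathcal A_m$ be the set of terms of age at most $m$. By determinism,
\begin{equation}\label{eq:count}
|\mathcal A_m|<|\mathcal B|\,2^{m+1}.
\end{equation}

A \emph{node} is a position in the tree $T$. No rule copies an operand, so we can follow a node $\nu$ along a run. Initially its \emph{residual} is the subterm at $\nu$. The node \emph{consumes} an event if the derivation of that step contains a reduction of its residual, which is then replaced by the reduct. Otherwise it \emph{misses} the event. In either case, the bindings made in that step by enclosing blocks are applied to its residual.

A node is \emph{discarded} when its residual lies in an operand dropped by a union or a concatenation. From then on it has no residual and misses all events. A node consumes an event only if its parent does, and only finitely many nodes consume a given event.

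\begin{lemma}\label{lem:age}
The residual of a node that has consumed $m$ events has age $m$.
\end{lemma}

\begin{proof}
We use induction along the run. Let the current residual $t$ be reached from $t_0\in\mathcal B$ by $m$ reductions with empty substitutions. Let $\rho$ be the substitution that the enclosing blocks apply to it in the next step. Then $\rho t_0\in\mathcal B$, and by Lemma~\ref{lem:inst}(b) it reaches $\rho t$ by $m$ such reductions. This settles the case in which the node misses the event.

If the node consumes the event by $t\step a t';\sigma$, then $\rho$ extends $\sigma$, because $T$ is closed. Hence $\rho t\step a\rho t';\emptyset$, and the new residual $\rho t'$ has age $m+1$.
\end{proof}

We now let a term run in isolation, skipping the events it cannot use. Put $t/a=t'$ if $t\step a t';\emptyset$, and $t/a=t$ if there is no such reduction. Extend this to $t/w$ letter by letter. The key lemma says that the verdicts of $T$ are eventually determined by isolated terms, each of which has missed as many events as we wish.

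\begin{lemma}\label{lem:dec}
Suppose that $L(T)=\Sigma^*\setminus K$. Let $\xi$ be an infinite word and $C\ge1$. For every sufficiently large $n$ there is a set $\mathcal T\subseteq\mathcal A_{n-C}$ such that, for all $j\ge n$,
\begin{equation}\label{eq:dec}
\xi(0,j]\in K\iff t/\xi(n,j]\text{ is not nullable for some }t\in\mathcal T .
\end{equation}
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:K}(a), every word is a prefix of an accepted word, so $T$ has an infinite run on $\xi$. Time $j$ is the moment after $j$ events.

Call a node \emph{full} if it misses fewer than $C$ events in the whole run. The root is full, and so is the parent of a full node. Each full node consumes one of the first $C$ events, so the full nodes form a finite tree. A full node is never discarded and is not a leaf of $T$. The \emph{frontier} is the finite set of children of full nodes that are not themselves full.

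Choose a time $n_0\ge C$ with the following properties.
\begin{enumerate}
\item Full nodes consume all events after time $n_0$.
\item Each frontier node has missed at least $C$ events by time $n_0$.
\item No frontier node is discarded after time $n_0$. Call the remaining ones \emph{survivors}.
\item After time $n_0$, the residual of a survivor is never changed by a substitution, and reduces only with the empty substitution.
\end{enumerate}
Property~4 can be arranged because each exception removes a free variable from the residual, and a residual never gains one.

A union disappears when it first consumes an event, so no union remains at a full node. At every time $j\ge n_0$, the residual of $T$ is therefore built from the residuals of the survivors by concatenations, intersections, shuffles and blocks. Hence
\begin{equation}\label{eq:surv}
\xi(0,j]\in K\iff\text{the residual of some survivor is not nullable at time }j .
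\end{equation}

\emph{Claim.} If the residual of a survivor $\nu$ is not nullable at a time $j\ge n_0$, then from time $j$ on it evolves by $t\mapsto t/a$.

Let $\mu$ be the parent of $\nu$; it consumes all events after time $n_0$. The node $\nu$ consumes them too in the following cases: $\mu$ is an intersection, a union or a block; $\nu$ is the left operand of a concatenation; $\nu$ is the right operand of a concatenation whose left operand has been discarded. If $\nu$ is the left operand of a shuffle, it consumes each of these events or refuses it. In all these cases the claim follows from property~4.

In the remaining case, $\nu$ is the right operand of a shuffle or concatenation whose left operand $\nu'$ is still present at time $j$. By \eqref{eq:surv}, $\xi(0,j]\in K$. Consider the step from time $j$ on an \emph{arbitrary} letter $a$, not necessarily the next letter of $\xi$. By Lemma~\ref{lem:K}(a), it leads to a nullable term.

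This step cannot discard $\nu$, since there is no union above $\nu$ and a concatenation drops only nullable operands. If $\nu$ missed $a$, an instance of its non-nullable residual would remain with no union above it, and the whole term would not be nullable. So $\nu$ consumes $a$, and the rule used at $\mu$ requires that the residual of $\nu'$ refuse $a$.

Thus at time $j$ the residual of $\nu'$ refuses every letter. By Lemma~\ref{lem:inst}(a) so do all its instances, and $\nu'$ never consumes an event again. Since $\mu$ consumes all later events, so does $\nu$. This proves the claim.

Let $\mathcal V$ be the set of survivors whose residual is non-nullable at some time $j\ge n_0$. It is finite, so for large $n$ the claim applies to all its members from time $n$ on. Let $\mathcal T$ consist of their residuals at time $n$. By property~2 and Lemma~\ref{lem:age}, $\mathcal T\subseteq\mathcal A_{n-C}$. Now \eqref{eq:dec} follows from \eqref{eq:surv}.
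\end{proof}

\subsection{Separation Theorem}

\begin{theorem}\label{thm:no}
No term over plain events accepts exactly the linear context-free language $\{0,1\}^*\setminus K$.
\end{theorem}

\begin{proof}
Suppose that $T$ does. Choose $C$ with $2^C\ge4|\mathcal B|$. By \eqref{eq:count}, $|\mathcal A_{n-C}|<2^{n-1}$ for all $n\ge C$.

For $n\ge C$, let $E_n$ be the set of infinite words $\xi$ for which some $\mathcal T\subseteq\mathcal A_{n-C}$ satisfies \eqref{eq:dec} for all $j\ge n$. It is a finite union of closed sets, and so is measurable for the fair-coin measure. By Lemma~\ref{lem:dec}, every $\xi$ lies in all but finitely many $E_n$. The measure of $E_n$ therefore tends to $1$. Fix $n$ for which it exceeds $1/2$.

For an infinite word $\zeta$, let $P(\zeta)=\{p\in\Sigma^n\mid p\zeta\in E_n\}$. By Fubini's theorem, $|P(\zeta)|\ge2^{n-1}$ with positive probability. With probability one, every finite word occurs in $\zeta$. Fix $\zeta$ with both properties.

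For $p\in P(\zeta)$, let $\mathcal T_p$ witness that $p\zeta\in E_n$, and let $u_p$ be a prefix of $\zeta$ ending with $Q(p)$. Then $pu_p\in K$, so there is $t_p\in\mathcal T_p$ such that $t_p/u_p$ is not nullable.

Suppose that $t_p=t_{p'}$. Applying \eqref{eq:dec} to $p'\zeta$ gives $p'u_p\in K$, and Lemma~\ref{lem:K}(b) gives $p'=p$. So $p\mapsto t_p$ is an injection of $P(\zeta)$ into $\mathcal A_{n-C}$, which has fewer elements. This is a contradiction.
\end{proof}

\begin{corollary}
The languages over finite alphabets accepted by variable-free terms, with arbitrary event types, form a class incomparable with the context-free languages.
\end{corollary}

\begin{proof}
A pattern without variables matches a fixed set of letters. It can be replaced by a union of patterns $\ev(a)$, or by $\ev(\star)$ if the set is empty. So Theorem~\ref{thm:no} applies. The other direction is \eqref{eq:abc}.
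\end{proof}

\section{The cost of monitoring}\label{sec:cost}

Theorem~\ref{thm:no} is not caused by a lack of computational power. On suitably arranged traces, variable-free terms evaluate quantified Boolean formulas.

\begin{theorem}\label{thm:pspace}
For every closed contractive term $T$ over plain or tagged events, $L(T)$ is in PSPACE. There is a variable-free contractive term $Y$ that accepts every word it consumes and for which $L(Y)$ is PSPACE-complete.
\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $T$ have $h$ distinct subterms, and let the input have length $n$. To compute a reduction or refusal, one never needs to enter the right operand of a concatenation whose left operand is not nullable. By contractivity, on an instance of a subterm of $T$ this recursion has depth at most $h$. So the residual after $j$ events is a finite tree of height at most $hj$, with leaves labelled by $\epsilon$ or by one of the finitely many instances of subterms of $T$.

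The label at a given address of the $(j+1)$-st tree can be found by depth-first traversals of the $j$-th tree, which compute nullability, refusals and substitutions. These need space polynomial in $n$, given access to the labels of the $j$-th tree. Recomputing those labels on demand gives $n$ nested levels, each using polynomial space. One more traversal decides nullability at the end.

\emph{Lower bound.} Over the alphabet $\{\mathtt q,\mathtt p,\mathtt n,\mathtt o,\mathtt c,\mathtt r,\mathtt t,\mathtt d\}$, let
\begin{align*}
Y&=\big[\,\mathtt q\then\big((F_0\mid Y)\wedge(F_1\mid Y)\big)\mid G,\ \ \mathtt c\then N,\ \ \mathtt t\then\epsilon\,\big], & N&=[\mathtt c\then N],\\
F_1&=\big[\,\mathtt p\then[\mathtt c\then R_1,\ \mathtt r\then F_1],\ \ \mathtt n\then R_1,\ \ \mathtt o\then R_1\,\big], & R_1&=[\mathtt r\then F_1],\\
F_0&=\big[\,\mathtt n\then[\mathtt c\then R_0,\ \mathtt r\then F_0],\ \ \mathtt p\then R_0,\ \ \mathtt o\then R_0\,\big], & R_0&=[\mathtt r\then F_0],\\
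G&=\big[\,\mathtt t\then[\mathtt d\then[\mathtt t\then\epsilon]],\ \ \mathtt d\then\epsilon\,\big].
\end{align*}
All residuals of $Y$ are nullable.

It is PSPACE-complete to decide sentences $\exists x_1\forall x_2\cdots\exists x_{m-1}\forall x_m\,\varphi$ with $\varphi$ in conjunctive normal form \cite{SM73}. We may assume that no variable occurs twice in a clause. Code a clause as $a_1\cdots a_m\,\mathtt c\,\mathtt r^m$, where $a_i$ is $\mathtt p$, $\mathtt n$ or $\mathtt o$ according as $x_i$ occurs positively, negatively or not at all. The input word consists of $\mathtt q^m$, then the codes of the clauses, then $(\mathtt{td})^m\mathtt t$.

After $\mathtt q^m$, the residual is a complete binary tree of height $m$ with a copy of $Y$ at each leaf. The path to the leaf for an assignment $(b_1,\dots,b_m)$ passes shuffles with left operands $F_{b_1},\dots,F_{b_m}$, in this order. Each inner vertex has its own copy of $G$.

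Consider the code of a clause. The letter $a_i$ is consumed by the copies of $F_0$ and $F_1$ at level $i$, because those at earlier levels have moved on and refuse it. On each path, $\mathtt c$ is consumed at the first level whose value satisfies the clause. If there is none, $\mathtt c$ reaches the leaf, which becomes or stays $N$. The letters $\mathtt r$ then reset the levels one by one. No copy of $G$ is touched. After all clauses, a leaf is $Y$ if its assignment satisfies $\varphi$, and $N$ otherwise.

From now on the copies of $F_0$ and $F_1$ refuse all input. Call a subtree \emph{false} if it refuses $\mathtt t$ and $\mathtt d$, and \emph{true} if it consumes $\mathtt t$ and thereby becomes false. Leaves $Y$ are true and leaves $N$ are false.

Suppose that all subtrees of height $i$ are true or false and that the copies of $G$ above them are untouched. Feed $\mathtt{td}$ to a subtree of height $i+1$.
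\begin{itemize}
\item If both children are true, their intersection consumes $\mathtt t$. Then $G$ consumes $\mathtt d$ and becomes $\epsilon$, so the subtree is now false.
\item Otherwise the intersection refuses both letters. Then $G$ consumes both and becomes $[\mathtt t\then\epsilon]$, so the subtree is now true.
\end{itemize}
In both cases the two letters are consumed inside the subtree, so higher copies of $G$ remain untouched.

Each round therefore computes negated conjunctions one level up. After $(\mathtt{td})^m$, the root has the truth value of $\neg\forall x_1\neg\forall x_2\cdots\neg\forall x_m\,\varphi$. As $m$ is even, this is equivalent to the given sentence. The last $\mathtt t$ is consumed iff the sentence is true.
\end{proof}

\section{Related Work}\label{sec:related}

\paragraph{RML and trace expressions:} The calculus and the question studied here come from \cite{AFM20}. We use only its transition system. Trace expressions, from which RML descends, were compared with linear temporal logic in \cite{AFM16}. The full language \cite{AFFM21} also has generic specifications with arithmetic and conditionals, which are used for counting in \cite{DFB25}. Theorem~\ref{thm:yes} does not need these features, and Theorem~\ref{thm:no} does not cover them. As for cost, Ancona and Ferrando \cite{AF25} prove that partial derivatives of regular expressions with shuffle have at most quadratic size. Theorem~\ref{thm:pspace} concerns the deterministic calculus with intersection and general recursion, and its hardness holds for one fixed specification.

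\paragraph{Grammars with priorities:} Parsing expression grammars \cite{Ford04} also replace nondeterministic choice by priority. Loff, Moreira and Reis \cite{LMR20} showed that they have unexpected computational power, and Kim and Park \cite{KP26} recently used cell-probe lower bounds to show that some context-free language has no such grammar. These grammars can backtrack over unboundedly many letters and are recognized in linear time. RML commits at every event and, by Theorem~\ref{thm:pspace}, defines a PSPACE-complete language. Our separation accordingly rests on lost events rather than on running time. Its last step is a counting argument of the kind familiar from real-time computation \cite{Rab63}; the part specific to RML is Lemma~\ref{lem:dec}.

\paragraph{Alternation and logic variables:} Alternation is due to Chandra, Kozen and Stockmeyer \cite{CKS81}, and real-time alternating counter machines were studied by Inoue, Ito and Takanami \cite{IIT91}. Our register automata add copying and multiplication by constants. Guessing a decomposition of a derivation and checking the pieces in parallel is the method of Ruzzo \cite{Ruz80}. Lemma~\ref{lem:parse} adapts it to a machine that reads its input once and has no time left afterwards. Synchronization through write-once variables is standard in concurrent logic programming \cite{Sha89}, and the tests of Lemma~\ref{lem:test} play the role of Prolog's \texttt{nonvar} and \texttt{var}.

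\section{Conclusion}\label{sec:concl}

The deterministic RML trace calculus expresses every context-free language when events carry a constant field besides the letter. It misses a linear language when events carry the letter alone and patterns only test or bind it. The difference is due to conflicts between substitutions, which let one subterm observe when another has bound a variable. Even without variables, monitoring a fixed contractive term can be PSPACE-complete.

The terms built for Theorem~\ref{thm:yes} have exponentially large residuals, so they are not practical parsers. We do not know whether polynomially large residuals suffice for all context-free languages. It would also be useful to have a syntactic condition, checkable like contractivity, that guarantees polynomial-time monitoring and admits the specifications used in practice.

\end{document}
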